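# The number of latent motifs that sparse networks need under the best node ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Kureh, Vendrow, and Porter reconstruct a network by approximating the subgraphs induced by random $k$-paths with nonnegative combinations of $r$ "latent motifs". We study the limits of this method as $k\to\infty$, allowing any dictionary and any reordering of the nodes of each subgraph. We measure accuracy by the weighted Jaccard index of their reconstruction theorem. For even $\Delta\ge4$ and $2/\Delta<a<1$, we prove that $k^{2-2/(a\Delta)+o(1)}$ motifs are sufficient for accuracy $a$ on networks of maximum degree $\Delta$, and are necessary in the worst case. Necessity also holds for odd $\Delta\ge3$. For networks with "diffuse" subgraphs, such as sufficiently large Erdős–Rényi and stochastic-block-model networks with edge probabilities $O(1/k)$, we find an asymptotically exact formula for the optimal accuracy. On these networks, $k^{1+o(1)}$ motifs do asymptotically no better than one. Finally, for a fixed accuracy, we construct planar networks of maximum degree 3 that need order $k^2$ motifs in the path ordering and a bounded number in the best ordering.

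---

Network dictionary learning [1,2] summarizes a network by a short list of weighted $k$-node graphs, called latent motifs. One samples a $k$-path, approximates the adjacency matrix of its induced subgraph (a *patch*) by a nonnegative combination of the motifs, and averages the approximations into a reconstructed network. Lyu, Kureh, Vendrow, and Porter [1] proved that a small patch error forces a small reconstruction error. In their experiments, $r=25$ motifs work well for several real networks at scale $k=21$. They contrast this with obstructions to low-rank embeddings of whole networks [3].

Their theorem does not say how many motifs are needed. Their method also makes a choice that could be wasteful: of the $k!$ ways to order the nodes of a patch, it uses the order along the path. Other graph dictionaries align each graph before approximating it [4]. In the present paper, we ask how much one can gain by optimizing both the dictionary and the ordering of every patch.

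### An accuracy law for diffuse networks

Call a graph *$\rho$-sparse* if each set $S$ of nodes spans at most $\rho|S|$ edges. For a patch $H$ with $|H|$ edges, let $\mathrm{sp}_\rho(H)$ be the largest number of edges in a $\rho$-sparse subgraph. Call the patches *diffuse* if any $j$ specified off-chain pairs are all edges with probability at most $(c/k)^j$, for a constant $c$.

For diffuse patches, $1\le\alpha<2$, and $r=\lfloor k^\alpha\log^2k\rfloor$, we prove in Theorem D.1 that
$$
\text{optimal accuracy}=\frac{\mathbb E\,\mathrm{sp}_\rho(H)}{\mathbb E|H|}+o(1),\qquad \rho=\frac1{2-\alpha}. \tag{1}
$$
The right-hand side is attainable on every network, diffuse or not, by motifs that are single edges. For diffuse networks, no other motifs do asymptotically better. If one keeps the path ordering, the optimum for diffuse networks falls to $(k-1)/\mathbb E|H|+o(1)$, which the $k$-path motif achieves alone.

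### Bounded-degree and planar networks

For even maximum degree $\Delta\ge4$, the worst-case optimal accuracy with $k^{\alpha+o(1)}$ motifs tends to
$$
\begin{cases}
2/\Delta, & 0\le\alpha\le1,\\[2pt]
2/\big(\Delta(2-\alpha)\big), & 1\le\alpha\le2-2/\Delta,\\[2pt]
1, & 2-2/\Delta\le\alpha<2
\end{cases} \tag{2}
$$
(see Theorem D.3). For example, at degree 4, one motif guarantees 50% in the limit, and any fixed improvement takes more than linearly many motifs. Guaranteeing 75% takes $k^{4/3+o(1)}$ motifs. The hard networks are connected and unweighted, and they have $O(k^5)$ nodes.

Reordering can nevertheless make the largest possible difference. On bounded-degree planar networks, it makes the number of motifs for any fixed accuracy below 1 independent of $k$. Some of these networks need $\Omega(k^2)$ motifs in the path ordering (see Theorem D.4).

### Conclusions and outlook

Sparsity alone does not give a network low-rank mesoscale structure, even under the best alignment. For diffuse networks, the required rank is governed by the densities of subgraphs of the patches. It would be interesting to find a law that covers both diffuse and planar networks, and hence perhaps small-world networks.

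### Limitations and further discussion

First, our results are asymptotic in $k$. They do not contradict the experiments in [1].

Second, we study the weighted reconstruction, which is the object of the theorem in [1]. Our bounds do not apply after freely chosen thresholding. Indeed, the path motif alone gives positive weight to exactly the edges that lie on a $k$-path.

Third, for odd $\Delta$, we prove that (2) is an upper bound for all $\alpha$. We leave open whether it is attained when $2-2/(\Delta-1)<\alpha<2-2/\Delta$.

Fourth, our example networks depend on $k$, and we do not consider the cost of finding optimal orderings.

## Methods

### From dictionaries to host graphs

A dictionary of single edges is a graph $\Gamma$ on $k$ nodes, which we call a *host*. Ordering a patch then amounts to placing as many of its edges as possible in $\Gamma$. Heuristically, if $\Gamma$ has $k^\alpha$ edges, each captured edge costs a factor $k^{\alpha-2}$ in probability and each node offers $k$ positions. One node therefore pays for $1/(2-\alpha)$ edges.

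The difficulty is that general motifs can have arbitrary weights and full support. Proposition C.1 deals with this. It replaces any $r$-dimensional subspace by a small family of hosts, each with $O(r+k)$ edges. Every patch with $O(k)$ edges is fitted by some host almost as well as by the subspace.

### A comparison of our work with prior research

| | Dictionary | Ordering | Result |
|---|---|---|---|
| Lyu et al. [1] | arbitrary | path | reconstruction error is bounded by patch error |
| Universal graphs [5–7] | single edges | free | host size for capturing every edge |
| The present work | arbitrary | path or free | optimal accuracy as a function of $r$, for the classes above |

We know of no earlier lower bound on the number of latent motifs under reordering. The exponent $2-1/\rho$ is known for universal graphs [5,6]; see [7] for recent work on spanning universality. Our host in Proposition B.2 is an approximate form of the product construction of Alon and Capalbo [5]. It uses the decomposition of Alon et al. [6] and the harmonic degree profile of universal graphs for trees [8]. We claim no novelty for these ideas. First-moment bounds for a fixed or random host appear in [6,9].

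Odlyzko [10] and Hsieh, Mohanty, and Xu [11] count Boolean vectors in or near a subspace, and Tikhomirov [12] counts level sets of vectors in a subspace. For (1), we need to know where the well-approximated edges lie. Proposition C.1 obtains this by combining leverage scores, Maurey's sampling argument [13], and the fingerprint idea of the container method [14]. Our planar upper bound uses the decomposition into small pieces that underlies [15].

## Supplementary Information

In Appendix A, we formulate the problem. We construct dictionaries in Appendix B, develop the tools for lower bounds in Appendix C, and prove the theorems in Appendix D.

## A. Problem formulation

### A.1. Definitions and notation

Networks are finite simple graphs. Let $[k]=\{1,\dots,k\}$ and $N=\binom k2$, with $k\ge2$. We identify a graph $F$ on $[k]$ with its edge set and with a vector in $\{0,1\}^N$, so $|F|=\|F\|^2$. We write $F[S]$ for an induced subgraph.

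Let $G$ be a network with adjacency matrix $A$. We always assume that $G$ has a $k$-path, that is, a sequence of $k$ distinct nodes in which consecutive nodes are adjacent. Let $\mathbf x=(x_1,\dots,x_k)$ be a uniformly random $k$-path. Its *patch* $H$ is the graph on $[k]$ in which $\{a,b\}$ is an edge when $x_a$ and $x_b$ are adjacent. The pairs $\{a,a+1\}$ are *on-chain*, and all other pairs are *off-chain*.

A *dictionary* $W$ is a set of at most $r$ vectors in $\mathbb R^N_{\ge0}$. An *ordering rule* assigns an arbitrary permutation $\sigma_{\mathbf x}$ of $[k]$ to each $k$-path. Let $X=\sigma_{\mathbf x}(H)$, and let $\hat X$ be the nonnegative combination of $W$ nearest to $X$.

For a pair $uv$ of nodes of $G$, let $w(uv)$ be the probability that both lie on $\mathbf x$. Given this event, let $\hat A(uv)$ be the mean of the entry of $\hat X$ at the positions of $u$ and $v$. Summing over pairs with $w>0$, define
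$$
\mathrm{JD}=\frac{\sum w\,|A-\hat A|}{\sum w\max(A,\hat A)},\qquad 
\mathcal L=\frac{\mathbb E\|X-\hat X\|^2}{\mathbb E|H|}.
$$
When every $\sigma_{\mathbf x}$ is the identity, $\hat A$ and $\mathrm{JD}$ are the limiting reconstruction and the distance $\mathrm{JD}_\pi$ of [1], for uniform $k$-path sampling without denoising or regularization.

Let $\mathrm{acc}(G,k,r)$ be the supremum of $1-\mathrm{JD}$ over all dictionaries and ordering rules. Let $\mathrm{acc}_{\rm path}(G,k,r)$ be the supremum under the identity rule.

### A.2. Patch error and reconstruction error

The first inequality below is a converse to the reconstruction bound of [1]. The upper bounds follow the argument given there.

**Proposition A.1.** *We always have $\mathrm{JD}\ge\mathcal L$. Equality holds if $\hat X$ is always a 0–1 vector. If the motifs are indicator vectors of disjoint sets, then $\mathrm{JD}\le2\mathcal L$.*

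*Proof.* Projection onto a cone gives $\langle\hat X,X-\hat X\rangle=0$. Because $A$ is binary and $\hat A\ge0$,
$$
1-\mathrm{JD}=\frac{\sum w\min(A,\hat A)}{\sum w\max(A,\hat A)}\le\frac{\sum wA\hat A}{\sum wA}=\frac{\mathbb E\langle X,\hat X\rangle}{\mathbb E|H|}=1-\mathcal L .
$$
In the other direction, Jensen's inequality gives $\mathrm{JD}\le\mathbb E\|X-\hat X\|_1/\mathbb E|H|$. This proves the second claim.

For the third claim, $\hat X$ equals the mean $p$ of $X$ on the support of each motif. A support of size $n$ contributes $2np(1-p)$ to the $\ell_1$ error and $np(1-p)$ to the squared error. The remaining coordinates contribute equally to both. ∎

**Remark A.2.** Our upper bounds on accuracy also cover two options in [1]. An $L_1$ penalty $\lambda\|h\|_1$ on the coefficients gives $\langle\hat X,X-\hat X\rangle=\lambda\|h\|_1/2\ge0$, so $\mathrm{JD}\ge\mathcal L$ still holds. For motifs that are arbitrary nonnegative $k\times k$ matrices, the same proof works with ordered pairs. Projecting their span onto the symmetric matrices with zero diagonal increases neither its dimension nor its distance to $X$.

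### A.3. Diffuse patches

Fix $c\ge1$ and let $n\le k$. A random graph $H$ on $[n]$ that contains the path $1,\dots,n$ is *$c$-diffuse* if
$$\mathbb P(F\subseteq H)\le(c/k)^{|F|}$$
for every set $F$ of off-chain pairs.

For example, fix $k$ and draw $G$ from an Erdős–Rényi model, or from a stochastic block model with a fixed number of equal blocks, with edge probabilities in $(0,c/(2k)]$. As $G$ grows, its subgraph densities converge [16]. Thus $\mathbb P(F\subseteq H)$ converges to a limit that is at most $(c/(2k))^{|F|}$. There are finitely many sets $F$, so the patch of $G$ is $c$-diffuse with probability tending to 1.

## B. Construction of dictionaries

**Proposition B.1** (Rounding). *For $\rho\ge1$ and $\varepsilon\in(0,1)$, there are $\delta\in(0,1)$ and integers $s\ge t\ge1$, with $s/t\le\rho$, that have the following property. If $F$ has at most $k$ nodes and $|F[S]|\le\rho|S|+\delta k$ for all $S$, then one can make $F$ $(s/t)$-sparse by deleting at most $\varepsilon k$ edges.*

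*Proof.* Choose $t$ so that $t\rho$ has fractional part at most $\varepsilon/2$. Set $s=\lfloor t\rho\rfloor$ and $\delta=\varepsilon/(2t)$. The function $\varphi(S)=t|F[S]|-s|S|$ is integer-valued, supermodular, and at most $\varepsilon k$.

By supermodularity, the intersection of all maximizers of $\varphi$ is a maximizer. If the maximum is positive, this intersection spans an edge, and deleting that edge lowers the maximum by at least 1. We repeat until the maximum is 0. ∎

**Proposition B.2** (A random host). *Fix $\rho\ge1$ and $\varepsilon\in(0,1)$. For large $k$, there is a random graph $\Gamma$ on $[k]$ that always has $O_{\rho,\varepsilon}(k^{2-1/\rho}\log k)$ edges and satisfies*
$$\mathbb E\min_\sigma|\sigma(F)\setminus\Gamma|\le2\varepsilon k$$
*for every $\rho$-sparse graph $F$ on $[k]$.*

*Proof.* By Proposition B.1, it suffices to treat $\rho=s/t$ with the bound $\varepsilon k$. Let $M$, $L$, and $\Lambda$ be large integer constants, and set $q=\lfloor(k/\Lambda)^{1/s}\rfloor$.

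*The host.* Call two words in $[q]^s$ *close* if they agree in at least $t$ coordinates. Assign the $q^s$ words cyclically to the positions $1,\dots,k$. In addition, give position $i$ a list of $\lfloor2\rho k/i\rfloor$ independent uniform words. Join $i$ to $j\ne i$ if the word of $j$ is close to the word of $i$ or to a word in the list of $i$.

A word is close to at most $2^sq^{s-t}$ words, each of which is assigned to at most $2k/q^s$ positions. Hence $|\Gamma|=O(k\log k\cdot kq^{-t})$, as required.

*Coloring.* Take $t$ copies of each edge of $F$. By Hall's theorem and $\rho$-sparsity, we can orient the copies so that each node is the tail of at most $s$ arcs. Form the bipartite multigraph that, for each arc, joins its underlying edge to its tail. Its degrees are at most $s$. By König's edge-coloring theorem, we can color the arcs with $s$ colors so that the copies of an edge have distinct colors and each node is the tail of at most one arc of each color.

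*Hubs.* Call a node a *hub* if its degree exceeds $M$. There are $h\le2\rho k/M$ hubs. Put them in positions $1,\dots,h$ in order of decreasing degree. The hub in position $i$ has degree at most $2\rho k/i$, so we can reserve a different entry of its list for each of its edges. We write off the at most $sh$ edges that have an arc with a hub as its tail.

*Pieces.* For each color $j$, the arcs of color $j$ between non-hubs form a graph with degrees at most $M$ and at most one cycle per component. Remove one cycle edge from each cyclic component with more than $L$ nodes. In a rooted tree with more than $L$ nodes, take a deepest node whose subtree has more than $L$ nodes. One of its children has a subtree of size between $L/M$ and $L$, which we cut off.

After removing at most $(M+1)k/L$ arcs in this way, all components have at most $L$ nodes. We call them *$j$-pieces*, and we write off the edges of the removed arcs.

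*Words.* A $j$-piece with $p$ nodes contains at least $p-1$ arcs of color $j$, so at most one arc of that color goes from it to a hub. If there is such an arc, give the piece the $j$th letter of the word reserved for that edge. Otherwise, give it a fresh uniform letter. All of these letters are independent and uniform, because each edge has at most one arc of each color.

Give each non-hub $v$ the word $z(v)$ whose $j$th letter is that of its $j$-piece. An edge that we have not written off lands in $\Gamma$ whenever each of its non-hub ends $v$ occupies a position with word $z(v)$.

*Placement.* The word $z(v)$ is uniform, and it is independent of $z(v')$ for all but at most $sL$ nodes $v'$. The number of non-hubs with a given word therefore has mean $\mu=(k-h)/q^s$ and variance at most $sL\mu$. Each word is assigned to at least $\mu-1$ of the positions $h+1,\dots,k$. Thus the expected number of nodes that do not fit is at most
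$$q^s\big(\sqrt{sL\mu}+1\big)\le k\big(\sqrt{sL/\Lambda}+1/\Lambda\big).$$
We put these nodes in the unused positions, losing at most $M$ edges for each. The total expected loss is at most
$$
k\left(\frac{2\rho s}{M}+\frac{s(M+1)}{L}+M\sqrt{\frac{sL}{\Lambda}}+\frac M\Lambda\right).
$$
This is at most $\varepsilon k$ if we choose $M$, then $L$, and then $\Lambda$ large enough. ∎

## C. Tools for lower bounds

**Proposition C.1** (Hosts for a subspace). *Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $r$, let $m\ge1$, and let $0<\eta<1/2$. There is a family $\mathcal C$ of at most $(N+1)^{\eta m}$ sets of coordinates, each of size at most $9(r+m)/\eta^4$, with the following property. For every $X\in\{0,1\}^N$ with $|X|\le m$, some $\Gamma\in\mathcal C$ satisfies*
$$|X\setminus\Gamma|\le\operatorname{dist}(X,V)^2+5\eta m .$$

*Proof.* Let $P$ be the orthogonal projection onto $V$. Set $p=\eta/3$ and $\tau=\eta^4/9$. For each set $T$ of at most $\eta m$ coordinates, let
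$$\Gamma(T)=\{e:P_{ee}>\tau\}\cup\{e:(PT)_e\ge p\eta\}.$$
These sets form $\mathcal C$. Because $\operatorname{tr}P\le r$ and $\|PT\|^2\le|T|$, we have $|\Gamma(T)|\le r/\tau+\eta m/(p\eta)^2$. This gives the size bound.

Given $X$, form $T$ by keeping each element of $X$ independently with probability $p$. Call $e\in X$ *missed* if $(PX)_e\ge2\eta$ and $e\notin\Gamma(T)$. This can happen only if $P_{ee}\le\tau$. For such a coordinate, $(PT)_e$ has mean at least $2p\eta$ and variance at most
$$p\sum_fP_{ef}^2=pP_{ee}\le p\tau .$$
By Chebyshev's inequality, $e$ is missed with probability at most $p\tau/(p\eta)^2=\eta/3$. By Markov's inequality, with probability at least $1/3$, both $|T|$ and the number of missed coordinates are at most $\eta m$. Fix such a set $T$.

Suppose that $u$ elements of $X\setminus\Gamma(T)$ are not missed. Each has $(PX)_e<2\eta$, so
$$\|X-PX\|^2\ge(1-2\eta)^2u\ge u-4\eta m.$$
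The claim follows from $|X\setminus\Gamma(T)|\le u+\eta m$. ∎

**Proposition C.2** (Hosts capture only sparse subgraphs). *Fix $\alpha\in[1,2)$, $c\ge1$, and $\varepsilon\in(0,1)$, and let $\rho=1/(2-\alpha)$. The following holds for all sufficiently small $\gamma>0$ and all large $k$. Let $H$ be $c$-diffuse on $[n]$, with $n\le k$. Let $\mathcal C$ be a fixed family of at most $k^{\gamma k}$ graphs on $[k]$, each with at most $k^{\alpha+\gamma}$ edges. With probability at least $1-k^{-\gamma k}$,*
$$|\sigma(H)\cap\Gamma|\le\mathrm{sp}_\rho(H)+\varepsilon k$$
*for every $\Gamma\in\mathcal C$ and every injection $\sigma:[n]\to[k]$.*

*Proof.* Take $\delta$ from Proposition B.1. If the inequality fails, then some set $S$ spans more than $\rho|S|+\delta k$ edges of $\sigma(H)\cap\Gamma$. Keep $\lfloor\rho|S|+\delta k\rfloor+1$ of them. We obtain a graph $F\subseteq\Gamma$, with $j$ edges and $v$ non-isolated nodes, that has a copy in $H$ and satisfies
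$$\rho v+\delta k<j\le(\rho+2)k. \tag{3}$$

Fix $F$ and discard its isolated nodes. We classify its embeddings in $H$ by the set $I$ of edges that go to on-chain pairs. The set $I$ is a union of disjoint paths, so it splits the nodes of $F$ into $v-|I|$ components. Each component can be placed along the chain in at most $2k$ ways. The other edges go to distinct off-chain pairs. Therefore,
$$
\mathbb P(H\text{ contains a copy of }F)\le\sum_I(2k)^{v-|I|}(c/k)^{j-|I|}\le2^v(2c)^jk^{v-j}.
$$

Because $j>\delta k$, each $\Gamma$ has at most $(e/\delta)^jk^{(\alpha+\gamma-1)j}$ sets of $j$ edges. By (3), $v-(2-\alpha)j<-\delta k/\rho$. Summing over $\Gamma$, $j$, and $F$, we bound the failure probability by
$$e^{O(k)}\,k^{-\delta k/\rho+\gamma(\rho+3)k}.$$
For $\gamma\le\delta/(\rho(\rho+5))$ and large $k$, this is at most $k^{-\gamma k}$. ∎

## D. Optimal reconstruction accuracy

### D.1. General and diffuse networks

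**Theorem D.1** (Accuracy law). *Fix $\alpha\in[1,2)$ and let $\rho=1/(2-\alpha)$. Let $(G_k)$ be any sequence of networks, let $H$ be the $k$-path patch of $G_k$, and let $r=r(k)\ge1$.*

**(i)** *If $r/(k^\alpha\log k)\to\infty$, then*
$$\mathrm{acc}(G_k,k,r)\ge\frac{\mathbb E\,\mathrm{sp}_\rho(H)}{\mathbb E|H|}-o(1).$$

**(ii)** *If $H$ is $c$-diffuse for a fixed $c$ and $r\le k^{\alpha+o(1)}$, then*
$$
\mathrm{acc}(G_k,k,r)\le\frac{\mathbb E\,\mathrm{sp}_\rho(H)}{\mathbb E|H|}+o(1),\qquad
\mathrm{acc}_{\rm path}(G_k,k,r)=\frac{k-1}{\mathbb E|H|}+o(1).
$$

*Proof.* Fix $\varepsilon\in(0,1)$. Because $|H|\ge k-1$, an error of $O(\varepsilon k)$ edges changes the accuracy by $O(\varepsilon)$.

We first prove **(i)**. Apply Proposition B.2 to a largest $\rho$-sparse subgraph of each patch, and average over $\mathbf x$. This yields a fixed host $\Gamma$, with at most $r$ edges, and an ordering rule such that
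$$\mathbb E|X\cap\Gamma|\ge\mathbb E\,\mathrm{sp}_\rho(H)-2\varepsilon k.$$
Use the edges of $\Gamma$ as motifs. Then $\hat X=X\cap\Gamma$, and Proposition A.1 gives the claim.

We now prove **(ii)**. Let $Z$ be the number of off-chain edges of $H$. Summing over sets $F$ of off-chain pairs,
$$\mathbb E\,2^Z=\sum_F\mathbb P(F\subseteq H)\le(1+c/k)^N\le e^{ck/2}.$$
Hence $|H|\le m:=2ck$ except with probability at most $(\sqrt e/2)^{ck}$.

Take $\gamma\le\varepsilon(2-\alpha)/4$ as in Proposition C.2, and let $\eta=\min(\gamma,\varepsilon)/(10c)$. Given a dictionary, apply Proposition C.1 to its span $V$. For large $k$, the resulting family $\mathcal C$ satisfies the hypotheses of Proposition C.2. Outside an event of exponentially small probability, every ordering $X$ of $H$ therefore satisfies
$$\|X-\hat X\|^2\ge\operatorname{dist}(X,V)^2\ge|H|-\mathrm{sp}_\rho(H)-2\varepsilon k .$$
These estimates are uniform in the dictionary. Taking expectations, using $|H|\le k^2$ on the exceptional event, and applying Proposition A.1 proves the first claim.

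For the path ordering, let $j=\lceil\varepsilon k\rceil$. The probability that some $\Gamma\in\mathcal C$ contains $j$ off-chain edges of $H$ is at most
$$k^{\gamma k}\big(ec\,k^{\alpha+\gamma-2}/\varepsilon\big)^j\le e^{O(k)}k^{-2\gamma k}.$$
Otherwise, when $|H|\le m$, Proposition C.1 gives $\operatorname{dist}(H,V)^2\ge|H|-(k-1)-2\varepsilon k$. This proves the upper bound on $\mathrm{acc}_{\rm path}$. With the $k$-path as the only motif, $\hat X$ is that path, so the accuracy is exactly $(k-1)/\mathbb E|H|$. ∎

**Remark D.2.** Because $\mathrm{sp}_1(H)\le k$, part (ii) with $\alpha=1$ shows that, for diffuse patches, $k^{1+o(1)}$ motifs with optimal orderings improve on the path motif by only $o(1)$. For a sufficiently large Erdős–Rényi network with edge probability $b/k$, we have $\mathbb E|H|\sim(1+b/2)k$. Its accuracy with $k^\alpha$ motifs is thus at most $2/((2+b)(2-\alpha))+o(1)$.

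### D.2. Bounded-degree networks

We use one construction to control the patch distribution of a connected network. Let $B=2^\ell$, and write
$$k=2n+2(\ell+1)+z,\qquad z\in\{1,2\}.$$
Take two complete binary trees of depth $\ell$ and join their roots by a path with $z$ internal nodes. To each of the $2B$ leaves, attach a *module*, which is a graph on $[n]$ that contains the path $1,\dots,n$. The attachment is a single edge from the leaf to node 1. We call the result a *double tree*.

A path in a double tree meets at most two modules. It has at most $2(\ell+1)+z$ other nodes, with equality only if it passes between leaves of opposite trees. A $k$-path thus consists of a Hamiltonian path of one module on each side, each with node 1 as an end, and the unique route between them. On each side, a module is selected with probability proportional to its number $\nu$ of Hamiltonian paths from node 1.

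**Theorem D.3** (Worst case for bounded degree). *Fix $\Delta\ge3$ and $\alpha\in[0,2)$. Let $r=k^{\alpha+o(1)}\ge1$, $\rho=1/(2-\max(\alpha,1))$, and $a^*=\min(1,2\rho/\Delta)$.*

**(i)** *There are connected networks $G_k$, with maximum degree at most $\Delta$ and $O(k^5)$ nodes, such that $\mathrm{acc}(G_k,k,r)\le a^*+o(1)$.*

**(ii)** *Suppose that $\rho\le\lfloor\Delta/2\rfloor$ or $\rho\ge\Delta/2$, as is always the case for even $\Delta$. Then every sequence of networks $G_k$ with maximum degree at most $\Delta$ satisfies $\mathrm{acc}(G_k,k,r)\ge a^*-o(1)$.*

*Proof.* Let $D=\Delta-2$. For **(i)**, we may assume that $\alpha\ge1$ and $\rho<\Delta/2$. Fix a small $\varepsilon>0$. Choose $B=2^\ell\in[k^4,2k^4)$, so that $n=k/2-O(\log k)$.

*A random module.* Let $g=\lfloor(n-1)/(2D)\rfloor$. Split each of $\{1,\dots,Dg\}$ and $\{Dg+2,\dots,2Dg+1\}$ into $D$ groups of size $g$. Start with the path on $[n]$. Between each group of the first set and each group of the second, add an independent uniform perfect matching.

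The module has $\Delta n/2-O(1)$ edges. Its degrees are at most $\Delta$, even after we attach it. A uniform matching contains $j$ given edges with probability at most $(g-j)!/g!\le(e/g)^j$. The module is therefore $14\Delta$-diffuse for large $k$.

Because $1\le\nu\le\Delta^n$, some interval $[2^i,2^{i+1})$ contains $\nu$ with probability at least $1/(\Delta k)$. Draw $2B$ independent modules conditioned on this event, and form the double tree $G_k$. A uniform $k$-path uses each module with probability at most $2/B$.

*All dictionaries at once.* The orthogonal projections of rank at most $r$ lie in the unit ball of the operator norm, in a space of dimension $N^2$. By the volume bound, they have a $k^{-2}$-net of at most $(3k^2)^{N^2}\le e^{k^4\log k}$ such projections. Passing to the nearest member of the net changes $\operatorname{dist}(X,V)^2$ by at most 1 for each $X\in\{0,1\}^N$.

Take $\gamma$ from Proposition C.2. For each subspace $V$ in the net, let $\mathcal C_V$ be the family in Proposition C.1 with $m=\Delta k$ and $\eta=\min(\gamma,\varepsilon)/(5\Delta)$. Call a module *$V$-easy* if some injection into $[k]$ maps more than $\rho n+\varepsilon k$ of its edges into a member of $\mathcal C_V$.

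By Proposition C.2, each conditioned module is $V$-easy with probability at most $\Delta k\cdot k^{-\gamma k}$. The probability that at least $\varepsilon B$ modules are $V$-easy is at most
$$2^{2B}\big(\Delta k\cdot k^{-\gamma k}\big)^{\varepsilon B}=e^{-\Omega(k^5\log k)}.$$
By a union bound, we can fix $G_k$ so that, for every $V$ in the net, fewer than $\varepsilon B$ modules are $V$-easy.

*The error.* Given a dictionary, let $V$ be the member of the net nearest to its span. With probability at least $1-2\varepsilon$, the sampled path uses no $V$-easy module. In that case, for any ordering, each member of $\mathcal C_V$ contains at most $2(\rho n+\varepsilon k)+O(\log k)$ edges of $X$. Every patch has $\Delta k/2-O(\log k)$ edges, so Proposition C.1 gives
$$\|X-\hat X\|^2\ge(\Delta/2-\rho-3\varepsilon)k-O(\log k).$$
By Proposition A.1, $\mathrm{JD}\ge1-2\rho/\Delta-O(\varepsilon)$ for large $k$. Letting $\varepsilon\to0$ slowly proves **(i)**.

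We now prove **(ii)**. If $\rho=1$, the path motif suffices. Otherwise, Theorem D.1(i) applies with any $\rho'\in[1,\rho)$ in place of $\rho$, so it is enough to find large $\rho'$-sparse subgraphs of each patch. Delete at most two edges, at the ends of the chain, so that every node has at most $D$ off-chain edges. Let $Z\le Dk/2$ be the number of remaining off-chain edges.

Suppose that $\rho\ge\Delta/2$. Fix $j\ge2$ and delete every $j$th on-chain edge. The remaining on-chain edges form a $(1-1/j)$-sparse graph, and the off-chain edges form a $(D/2)$-sparse graph. Their union is $(\Delta/2-1/j)$-sparse and has at least $|H|-k/j-2$ edges. Letting $j\to\infty$ gives the claim.

Suppose finally that $1<\rho'<\rho\le\lfloor\Delta/2\rfloor$. Let $d=\lfloor D/2\rfloor$ and $\theta=\rho'-1<d$. Assign a fraction $d/D$ of each off-chain edge to each of its ends. Each node receives at most $d$. By the integrality of maximum flows, we can assign at least $2dZ/D$ whole edges, each to one of its ends, with at most $d$ per node. Give each node $d$ slots to hold its assigned edges.

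Let $U$ be uniform on $[0,1)$. At node $i$, keep the edges in
$$\lfloor\theta i+U\rfloor-\lfloor\theta(i-1)+U\rfloor$$
uniformly chosen slots. Keep all on-chain edges as well. An interval of $p$ nodes spans $p-1$ on-chain edges and holds fewer than $\theta p+1$ kept off-chain edges. Splitting any node set into maximal intervals shows that the kept graph is $\rho'$-sparse.

Each assigned edge survives with probability $\theta/d$. The expected number of kept edges is therefore at least
$$
k-1+\frac{2\theta}{D}Z\ \ge\ \frac{2\rho'}{\Delta}(k+Z)-1\ \ge\ \frac{2\rho'}{\Delta}|H|-2 .
$$
The first inequality is linear in $Z$ and holds at $Z=0$ and $Z=Dk/2$. Letting $\rho'\uparrow\rho$ completes the proof. ∎

Solving $a=2\rho/\Delta$ for $\alpha$ gives the exponent $2-2/(a\Delta)$ in the abstract.

### D.3. Planar networks

**Theorem D.4** (The cost of the path ordering).

**(i)** *For every $\Delta$ and $\varepsilon>0$, there is an $r_0$ such that $\mathrm{acc}(G,k,r_0)\ge1-\varepsilon$ for every $k$ and every planar network $G$ with maximum degree at most $\Delta$.*

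**(ii)** *For all large $k$, there is a connected planar network $G$ with maximum degree 3 such that $\mathrm{acc}_{\rm path}(G,k,r)\le1-1/250$ whenever $r\le k^2/5000$.*

*Proof.* For **(i)**, we use a theorem of Lipton and Tarjan [17]: from any $k$-node planar graph, one can remove $O(k/\sqrt L)$ nodes so that all remaining components have at most $L$ nodes. For some $L=L(\Delta,\varepsilon)$, deleting at most $\varepsilon k$ edges thus splits any patch into components with at most $L$ nodes.

List the nodes component by component, and cut the list into blocks of $b=\lceil\Delta L/\varepsilon\rceil$ nodes. Each cut splits at most one component, so at most $2\varepsilon k+\Delta b$ edges fail to lie within a full block. Each full block induces one of $T=2^{\binom b2}$ labeled graphs, which we call its *type*. Order the patch by sorting the full blocks by type.

Divide the block positions into $R=\lceil T\Delta/\varepsilon\rceil$ fixed consecutive runs, each covering at most $k/R+b$ nodes. For each run and each pair in $[b]$, take the motif that has an edge at that pair in every block of the run. These $R\binom b2$ motifs have disjoint supports.

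The motifs exactly represent the blocks in any run that has only one type. Fewer than $T$ runs have more than one type, and their blocks contain at most $\varepsilon k+T\Delta b$ edges. Hence $\|X-\hat X\|^2\le3\varepsilon k+O(1)$, and Proposition A.1 gives $\mathrm{JD}\le7\varepsilon$ for large $k$. For the remaining values of $k$, use all $N$ single edges. Rescaling $\varepsilon$ proves **(i)**.

For **(ii)**, let $L$ be a power of 2 with $k/50<L\le k/25$. We build a double tree with $B=L^2$, so $n\ge10L$ for large $k$. Define the distinct pairs
$$e(i,t,u)=\{2i,\ 10L-4(i+t)-2u\},\qquad i\in[L],\quad 0\le t<L,\quad u\in\{0,1\}.$$
For each $t$ and each row $((-1)^{u_1},\dots,(-1)^{u_L})$ of a fixed Hadamard matrix of order $L$, form the module with off-chain edges $e(i,t,u_i)$ for $i\in[L]$. Use each of these $L^2$ modules once on each side.

As $i$ increases, the smaller end of $e(i,t,u_i)$ increases and the larger end strictly decreases. The off-chain edges are thus disjoint and nested, so the network is planar with maximum degree 3. Off-chain edges avoid node $n$ and all odd nodes. A Hamiltonian path of a module that starts at 1 must therefore end at $n$ and use every on-chain edge. Consequently $\nu=1$, and the last $n$ positions of a patch carry a uniformly random module in its natural order.

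In those positions, regard each $e(i,t,u)$ as a coordinate vector. Let $Q$ be the projection onto the span of the orthonormal vectors
$$d_{i,t}=\big(e(i,t,0)-e(i,t,1)\big)/\sqrt2 .$$
Then $QH=2^{-1/2}\sum_i(-1)^{u_i}d_{i,t}$ is uniform on $L^2$ orthogonal vectors of squared norm $L/2$. Let $V$ be the span of a dictionary with $r\le k^2/5000\le L^2/2$ motifs. Bessel's inequality gives
$$
\mathbb E\operatorname{dist}(H,V)^2\ge\mathbb E\operatorname{dist}(QH,QV)^2\ge\frac L2\Big(1-\frac r{L^2}\Big)\ge\frac k{200}.
$$
Every patch has $k-1+2L\le1.08k$ edges. Proposition A.1 now gives $\mathrm{JD}\ge1/216>1/250$. ∎
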